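\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\ii}{\mathrm i}

\title{Sharp Regularization Thresholds for the Convergence of\\ TDRC($\lambda$)-Huber}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
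TDRC($\lambda$)-Huber is an off-policy temporal-difference (TD) algorithm whose gradient correction is both regularized and clipped. Jin, White and Wang proved its convergence when the mean TD matrix $A$ is positive stable and an integral small-gain condition holds. We weaken their hypotheses and prove matching impossibility results. For positive stable $A$, we give a threshold on the regularization parameter $\beta$ whose constant is optimal. Under a contraction condition that includes on-policy learning, we use the structure of the clipping to go beyond small-gain bounds. For on-policy problems with features of norm at most one, $\beta\ge1$, and stepsize ratio $\eta$, convergence is guaranteed when $\frac{1-\gamma}{1-\gamma\lambda}\beta^2(\beta^2+1/\eta)>64$, and it can fail when this quantity is below an absolute constant. For fixed $\eta$, the required regularization therefore grows as the fourth root of the effective horizon. Finally, we answer their question about nonsingular $A$ with an eigenvalue of negative real part. With parameters that stabilize linear TDRC($\lambda$), the Huber algorithm converges if the clipping threshold is large relative to the projection radius, and fails if the radius is too large.
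\end{abstract}

\section{Introduction}

Gradient temporal-difference methods add a correction to the TD update in order to prevent off-policy divergence \citep{sutton}. TD with Regularized Corrections (TDRC) shrinks the secondary weights that estimate this correction \citep{ghiassian}. It has a regularization parameter $\beta$ and a stepsize ratio $\eta$, both commonly set to one. \citet{patterson} proposed clipping the estimated correction at a level $\tau$, to limit the influence of large Bellman errors.

\citet{jww} combined these ideas with eligibility traces in TDRC($\lambda$)-Huber. They proved that the algorithm, projected onto a large ball, converges under Markovian off-policy sampling. Their theorem assumes that the mean TD matrix $A$ is positive stable and that an integral gain is smaller than one. To our knowledge, it is the only convergence theorem for this algorithm. The analyses of gradient-TD methods with traces by \citet{yu}, \citet{liu} and \citet{mahadevan} do not decide the stability of its nonlinear mean dynamics.

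Two questions are left open. The first is how much regularization is needed. The explicit thresholds of \citet{jww} grow with the condition number of $A$, and it is not known whether any regularization is necessary when $A$ is positive definite. The second is raised in their concluding section: can the structure of the clipping be used to reach all nonsingular $A$, as is possible for linear TDRC($\lambda$)? We answer both, through the following results.

\begin{enumerate}
\item \textbf{An optimal threshold for positive stable problems.}
We prove convergence under a frequency condition that is implied by each condition of \citet{jww}. It holds when $\beta+\lambda_{\min}(C)>\ell\chi(A)$. Here $C$ is the second-moment matrix of the features, $\ell$ is the Lipschitz constant of the mean correction, and $\chi(A)$ is a resolvent bound that equals one for symmetric $A$. The right-hand side cannot be multiplied by any constant below one.

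\item \textbf{A fourth-root law.}
Under a contraction condition with modulus $\kappa$, regularization of order $\|C\|(1-\kappa)^{-1/4}$ suffices, whatever the dimension, conditioning and mixing time. We match this bound, and its dependence on $\eta$, by on-policy counterexamples with two features. In particular, no fixed pair $(\beta,\eta)$ works for all on-policy problems, although linear TDRC($\lambda$) is stable on them for every pair.

\item \textbf{The nonsingular case.}
For every nonsingular $A$, suitable $\beta$ and $\eta$ give convergence when $\tau$ is large relative to the projection radius. If $A$ has an eigenvalue with negative real part, a restriction of this order is necessary.
\end{enumerate}

The frequency condition is an application of the $L^2$ small-gain argument of \citet{zames}. For the fourth-root law we construct a storage function that uses the slope of the clipping. This technique goes back to \citet{popov} and \citet{yakubovich}. Our contribution there is the particular function and its dimension-free estimate. One ingredient, the bound of a Dirichlet form by the TD matrix, is familiar from \citet{ollivier} and \citet{liuolshevsky}. The obstruction in the nonsingular case reflects the classical fact that bounded feedback cannot globally stabilize an exponentially unstable linear system \citep[see][]{sontag}. The passage from the mean ODE to the constrained iterates is taken from \citet{jww}, who build on \citet{kushner} and \citet{yu}. We also remove the projection for harmonic stepsizes, by a standard argument in the spirit of \citet{borkar} and \citet{liu}.

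Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:conv} states the convergence results, and Section~\ref{sec:role} shows that they are sharp. Section~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{jww}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\cond$ for the condition number. A matrix is \emph{positive stable} if its eigenvalues have positive real parts, and \emph{Hurwitz} if its negative is positive stable.

\subsection{Off-policy Evaluation and the Algorithm}

On a finite state space $\mathcal S$, let $P$ and $P^o$ be the target and behavior transition matrices, and let $\Gamma$ be the diagonal matrix of discounts $\gamma(s)\in[0,1]$. The observed chain $\{S_n\}$ follows $P^o$. The law of the reward $R_{n+1}$ is determined by the transition, and has mean $r(S_n,S_{n+1})$ and finite variance. Put $\rho(s,s')=P_{ss'}/P^o_{ss'}$, with $0/0=0$, and write $\rho_n=\rho(S_n,S_{n+1})$, $\gamma_n=\gamma(S_n)$ and $\phi_n=\phi(S_n)\in\R^d$. The trace is
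\[
e_n=\lambda_n\gamma_n\rho_{n-1}e_{n-1}+\phi_n,\qquad \lambda_n\in[0,1].
\]

\begin{assumption}\label{as:model}
The matrix $I-P\Gamma$ is invertible, $P^o$ is irreducible, and $P_{ss'}=0$ whenever $P^o_{ss'}=0$. Either $\lambda_n=\lambda(S_n)$, or $\lambda_n=\lambda(\mathsf m_n,e_{n-1})$ for a finite memory $\mathsf m_n$ determined by $(\mathsf m_{n-1},S_n)$. In the second case, $\{(S_n,\mathsf m_n)\}$ has one recurrent class, the maps $e\mapsto\lambda(\mathsf m,e)e$ are nonexpansive in a common norm, and $\gamma(s')\rho(s,s')\lambda(\mathsf m,e)e$ is bounded in $e$ for each transition that can lead to $\mathsf m$.
\end{assumption}

\begin{assumption}\label{as:step}
The stepsizes are deterministic and positive, with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. For some integers $m_n\to\infty$, we have $\sup_{0\le j\le m_n}|\alpha_{n+j}/\alpha_n-1|\to0$.
\end{assumption}

The state--trace process has a unique invariant law $\zeta$, under which the trace is integrable \citep[Section~2.2]{yu}. Inside $\E_\zeta$ we abbreviate $e=e_0$, $\phi'=\phi_1$ and $w=\rho_0(1-\lambda_1)\gamma_1$. Let $\xi$ be the invariant distribution of $P^o$. By \citet[Proposition~2.1]{yu}, the usual TD matrices and vector are
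\[
C=\E_\zeta[\phi_0\phi_0^\top],\qquad A=C-\E_\zeta[w\,e\,\phi'^\top],\qquad b=\E_\zeta[e\rho_0r(S_0,S_1)].
\]
Throughout, Assumption~\ref{as:model} holds, $C\succ0$, and $A$ is nonsingular. We write $C_\beta=C+\beta I$ and $|a|_C=|C^{1/2}a|$.

Fix $\beta\ge0$, $\eta>0$ and $\tau>0$. Let $\clip_\tau$ be the projection of $\R$ onto $[-\tau,\tau]$, and let $\delta_n(\theta)=\rho_n(R_{n+1}+\gamma_{n+1}\phi_{n+1}^\top\theta-\phi_n^\top\theta)$. For $u=(x,\theta)$, set
\begin{equation}\label{eq:F}
F_n(u)=\begin{pmatrix}\eta\,[e_n\delta_n(\theta)-\phi_n\phi_n^\top x-\beta x]\\[1mm]
e_n\delta_n(\theta)-\rho_n(1-\lambda_{n+1})\gamma_{n+1}\phi_{n+1}\clip_\tau(e_n^\top x)\end{pmatrix}.
\end{equation}
Constrained TDRC($\lambda$)-Huber is the recursion $U_{n+1}=\Pi_{B(R)}[U_n+\alpha_nF_n(U_n)]$, where $B(R)=\{u:|u|\le R\}$. Its target is $u^*=(0,A^{-1}b)$.

We say that the algorithm \emph{converges on $B(R)$} if the conclusion of \citet{jww} holds. That is, for all stepsizes satisfying Assumption~\ref{as:step}, all initial conditions of the state--trace process and all $U_0\in B(R)$, there are $T_k\to\infty$ such that
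\[
\mathbb P\Big(|U_i-u^*|\ge\delta\text{ for some }i\ge k\text{ with }\textstyle\sum_{j=k}^{i-1}\alpha_j\le T_k\Big)\longrightarrow0\qquad\text{for every }\delta>0,
\]
and $\E|U_n-u^*|\to0$. We say that it \emph{fails on $B(R)$} if, for some $U_0\in B(R)$ and $\delta>0$, the stepsizes $\alpha_n=1/(n+n_0)$ give
\[
\mathbb P\big(|U_n-u^*|\ge\delta\text{ for all }n\big)\longrightarrow1\qquad\text{as }n_0\to\infty .
\]
These stepsizes satisfy Assumption~\ref{as:step}, so failure rules out convergence.

\subsection{The Mean ODE and Known Results}

The mean correction $\cH(x)=\E_\zeta[w\phi'\clip_\tau(e^\top x)]$ vanishes at zero and is bounded by $\overline H=\tau\E_\zeta[w|\phi'|]$. Its least Lipschitz constant $\ell$ does not depend on $\tau$, and $\ell\le L_\lambda:=\E_\zeta[w|\phi'||e|]$. The mean ODE $\dot u=\bar F(u)$ is
\[
\dot x=\eta(b-A\theta-C_\beta x),\qquad\dot\theta=b-A\theta-\cH(x).
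\]
In terms of $y=b-A\theta$, it becomes
\begin{equation}\label{eq:ode}
\dot x=\eta(y-C_\beta x),\qquad \dot y=-A\big(y-\cH(x)\big),
\end{equation}
and $u^*$ corresponds to $x=y=0$. Define
\[
M=\begin{pmatrix}-\eta C_\beta&-\eta A\\0&-A\end{pmatrix},\qquad
G=\begin{pmatrix}-\eta C_\beta&-\eta A\\A^\top-C&-A\end{pmatrix}.
\]
The difference $\bar F(u)-Mu$ is bounded, and $G$ is the mean matrix of linear TDRC($\lambda$). We use the following facts.

\begin{proposition}[\citealp{yu,jww}]\label{prop:known}\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If a function of $(S_n,\mathsf m_n,e_n,S_{n+1})$ is Lipschitz in the trace, its time averages converge almost surely to its stationary mean, from every initial condition. For fixed $x$, the clipped term in \eqref{eq:F} is such a function.
\item If the solutions of the mean ODE projected on $B(R)$ tend to $u^*$, uniformly over initial points, then the algorithm converges on $B(R)$.
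\item Let $A$ be positive stable, and let $M^\top Q+QM=-I$. If $u^*$ is globally asymptotically stable for the mean ODE, the hypothesis of \textnormal{(b)} holds for
\[
R>R_{\lambda,\tau}:=\max\Big\{|u^*|,\ 2\sqrt{\cond Q}\,\big(|QMu^*|+\|Q\,(0\ \ I)^\top\|\,\overline H\big)\Big\}.
\]
\item There are always $\beta\ge0$ and $\eta>0$ for which $G$ is Hurwitz. If $A+A^\top\succ0$, every such pair has this property.
\end{enumerate}
\end{proposition}

Part (a) is in \citet[Section~2.2]{yu} and \citet[Appendix~B.7]{jww}. Parts (b), (c) and (d) are in Appendices~B.7--B.8, Section~5.3 and Section~4.1 of \citet{jww}, respectively.

\section{Convergence Analysis of TDRC($\lambda$)-Huber}\label{sec:conv}

We first introduce the contraction condition. We then state the main theorem, compare it with the earlier one, and treat nonsingular $A$.

\subsection{A Contraction Condition}

\begin{condition}[Contraction with modulus $\kappa<1$]\label{cond:k}
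There is a positive random variable $\nu$, defined on the two-sided stationary state--trace process, such that
\[
\E_\zeta[w\,ee^\top/\nu]\preceq\kappa C,\qquad \E_\zeta[w\nu\,\phi'\phi'^\top]\preceq\kappa C .
\]
\end{condition}

For $\lambda=0$ and constant $\gamma>0$, the choice $\nu=\gamma/\kappa$ turns this into $\gamma^2\E_\zeta[\rho_0\phi'\phi'^\top]\preceq\kappa^2C$. This is a covariance condition of the kind used by \citet{melo}. It can also be verified without reference to the features.

\begin{lemma}[Verifying the contraction condition]\label{lem:verify}
Let $\lambda$ be state-dependent, $\Lambda=\operatorname{diag}(\lambda(s))$, and $P^{(\lambda)}=\sum_{k\ge0}(P\Gamma\Lambda)^kP\Gamma(I-\Lambda)$. Suppose that $P^{(\lambda)}\mathbf 1\le\kappa_1\mathbf 1$ and $\xi^\top P^{(\lambda)}\le\kappa_2\xi^\top$, where $\kappa_1,\kappa_2>0$ and $\kappa_1\kappa_2<1$. Then Condition~\ref{cond:k} holds with $\kappa=\sqrt{\kappa_1\kappa_2}$.

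In particular, let $\gamma\in(0,1)$ and $\lambda\in[0,1)$ be constant, and put
\[
\gamma_\lambda=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.
\]
If $\xi^\top P=\xi^\top$, one can take $\kappa=\gamma_\lambda$. For an arbitrary behavior policy, one can take $\kappa=\gamma_\lambda/\sqrt{\min_s\xi_s}$ whenever this is less than one.
\end{lemma}

With constant $\gamma$ and $\lambda$, the condition thus covers every on-policy problem, and every off-policy problem once $\lambda$ is close enough to one.

\subsection{Main Convergence Results}

For positive stable $A$, define
\[
\cG(s)=\eta(sI+\eta C_\beta)^{-1}A(sI+A)^{-1},\qquad
\chi(A)=\sup_{\omega\in\R}\|A(\ii\omega I+A)^{-1}\|.
\]
Let $\bar c$ be any upper bound on $\|C\|$, such as $\max_s|\phi(s)|^2$, and put $\hat\beta=\beta/\bar c$.

\begin{theorem}[Convergence of TDRC($\lambda$)-Huber]\label{thm:main}
Assume one of the following.
\begin{enumerate}[label=\textnormal{(\roman*)}]
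\item $A$ is positive stable, and $\cH=D\Psi$ for a matrix $D$ and a continuous map $\Psi$. For some matrix $E$, we have $|\Psi(x)|\le|Ex|$ for all $x$, and $\sup_{\omega\in\R}\|E\cG(\ii\omega)D\|<1$.
\item $A$ is positive stable and $\beta+\lambda_{\min}(C)>\ell\chi(A)$.
\item Condition~\ref{cond:k} holds and $1+\hat\beta>\kappa/\sqrt{1-\kappa^2}$.
\item Condition~\ref{cond:k} holds, $\hat\beta\ge1$, and $(1-\kappa^2)\,\hat\beta^2\,(\hat\beta^2+1/\eta)>64$.
\end{enumerate}
Then, for every $\tau>0$, the point $u^*$ is globally exponentially stable for the mean ODE, and the algorithm converges on $B(R)$ for every $R>R_{\lambda,\tau}$. If the projection is omitted and $\alpha_n=1/(n+n_0)$ with $n_0\ge1$, then $U_n\to u^*$ almost surely from every initial condition.
\end{theorem}

The proof is in Appendix~\ref{app:stab} and Appendix~\ref{app:as}.

\paragraph{Comparison with the integral conditions.}
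\citet[Section~5.1]{jww} assume $L_\lambda\int_0^\infty\|k(t)\|\,dt<1$, where $k$ is the impulse response of $\cG$. Since $\|\cG(\ii\omega)\|\le\int_0^\infty\|k\|$, this implies (i) with $D=I$ and $E=L_\lambda I$. Their one-step condition implies (i) in the same way. There $E$ is the feature matrix $\Phi$, and $D=D_0:=\Phi^\top(P\Gamma)^\top\operatorname{diag}(\xi)$. Their explicit conditions imply their integral ones, so all of their conditions are covered.

Their explicit condition for general traces has the form of (ii). It replaces $\ell$ by an upper bound, and $\chi(A)$ by the upper bound $2\|P_A\|\sqrt{\cond P_A}\,\|A\|$, where $A^\top P_A+P_AA=I$. For symmetric $A$, that factor is $(\cond A)^{3/2}$, whereas $\chi(A)=1$.

Condition (iv) improves the exponent of the horizon. Consider on-policy learning on a deterministic cycle of $n\ge5$ states. Let $\lambda=0$, $\Delta=2\pi/n$, $\gamma=\cos\Delta$ and $\phi(s)=(\cos s\Delta,\sin s\Delta)$. Then $C=I/2$, and $A$ is normal with eigenvalues $(1-\gamma e^{\pm\ii\Delta})/2$. Since $C-A^\top=D_0\Phi$ has norm at most $L_\lambda$, either integral condition forces $\cG(\ii\omega)(C-A^\top)$ to have spectral radius below one. At $\omega=\frac12\gamma\sin\Delta$ and $\eta\ge1$, this requires
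\[
1+\beta>\frac{\gamma}{2\sqrt{1-\gamma^2}} .
\]
Condition (iv) needs only $\beta\ge\sqrt8\,(1-\gamma^2)^{-1/4}$.

\subsection{The Nonsingular Case}

When $G$ is Hurwitz, let $G^\top P_G+P_GG=-I$ and
$R_0=\max\{|u^*|,\,|P_Gu^*|/\lambda_{\min}(P_G)\}$. This is the radius that \citet{jww} require for linear TDRC($\lambda$).

\begin{theorem}[Clipping threshold and projection radius]\label{thm:nonsing}\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $G$ is Hurwitz, there is $c_1>0$, independent of $\tau$, such that the algorithm converges on $B(R)$ whenever $R_0<R\le c_1\tau$.
\item If $A$ has an eigenvalue with negative real part, then for every $\beta\ge0$ and $\eta>0$ there is $c_2<\infty$, independent of $\tau$, such that the algorithm fails on $B(R)$ whenever $R\ge c_2(\tau+|u^*|)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nonsing}. By Proposition~\ref{prop:known}(d), part (a) applies to every nonsingular $A$. Part (b) shows that convergence for all large $R$ at a fixed $\tau$ does not extend to that class.

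\section{The Role of the Regularization Parameter $\beta$}\label{sec:role}

A sufficient condition can be violated while the algorithm still converges. The results of this section show that the algorithm itself fails below our thresholds. In both constructions $A+A^\top\succ0$, so linear TDRC($\lambda$) is stable and the failure is caused by clipping.

\subsection{Optimality of the Positive Stable Threshold}

\begin{theorem}[The constant in condition (ii) is optimal]\label{thm:off}
Let $\chi_0\ge1$ and $\varepsilon\in(0,1)$. There are a number $\eta_0$ and a one-step problem with nine states and two features such that
\[
A+A^\top\succ0,\qquad \chi(A)=\chi_0,\qquad (1-\varepsilon)\ell\chi(A)>\lambda_{\min}(C),
\]
and the following holds. Whenever $\beta+\lambda_{\min}(C)\le(1-\varepsilon)\ell\chi(A)$, $\eta\ge\eta_0$ and $\tau>0$, the algorithm fails on $B(R)$ for all large $R$.
\end{theorem}

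\subsection{The Fourth-Root Law}

Call a problem \emph{normalized on-policy} if $P=P^o$, $\max_s|\phi(s)|\le1$, and $\gamma\in(0,1)$ and $\lambda\in[0,1)$ are constant.

\begin{theorem}[On-policy failure]\label{thm:on}
There is an absolute constant $c_0>0$ with the following property. If $\gamma\in(0,1)$, $\lambda\in[0,1)$, $\beta\ge0$ and $\eta>0$ satisfy
\[
(1-\gamma_\lambda)(1+\beta)^2\big((1+\beta)^2+1/\eta\big)\le c_0,
\]
then there is a normalized on-policy problem with these $\gamma,\lambda$ and two features on which, for every $\tau>0$, the algorithm fails on $B(R)$ for all large $R$.
\end{theorem}

Theorems~\ref{thm:off} and~\ref{thm:on} are proved in Appendix~\ref{app:sharp}. For $\gamma$ close to one, Theorem~\ref{thm:on} applies to TDC-Huber ($\beta=0$) and to the common choice $\beta=\eta=1$. Combining it with Lemma~\ref{lem:verify} and Theorem~\ref{thm:main}(iv), and using $\beta\le1+\beta\le2\beta$, gives the joint role of the two parameters.

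\begin{corollary}[Sharp on-policy threshold]\label{cor:phase}
Let $\beta\ge1$ and $\eta,\tau>0$, and put
\[
\Theta=\frac{1-\gamma}{1-\gamma\lambda}\;\beta^2\Big(\beta^2+\frac1\eta\Big).
\]
If $\Theta>64$, the algorithm converges on every normalized on-policy problem with these $\gamma,\lambda$, for all large $R$. If $\Theta\le c_0/16$, it fails on some such problem, for all large $R$.
\end{corollary}

Within the range $\beta\ge1$, the critical regularization thus has order
\[
\min\Big\{(1-\gamma_\lambda)^{-1/4},\ \sqrt{\eta/(1-\gamma_\lambda)}\Big\}.
\]
Reducing $\eta$ changes this order only once $\eta$ is of order $\sqrt{1-\gamma_\lambda}$ or smaller.

\subsection{The Four-State Example Revisited}

\citet[Section~6.3]{jww} study an off-policy ring with four states and $\gamma=0.7$. At $\lambda=0$, the better of their two explicit one-step conditions requires $\beta>0.270$, approximately. At $\beta=0$, none of the integral conditions that they evaluate holds.

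In that example $\xi$ is uniform and is also invariant for the target chain. Lemma~\ref{lem:verify} gives $\kappa=\gamma_\lambda\le0.7<1/\sqrt2$. Condition (iii) therefore yields convergence for every $\beta\ge0$, $\eta>0$, $\tau>0$ and constant $\lambda\in[0,1)$.

\section{Conclusions}\label{sec:concl}

We have determined the worst-case regularization that TDRC($\lambda$)-Huber needs. The threshold is exact for positive stable problems when $\eta$ is arbitrary, and exact up to constants for on-policy problems. We have also shown that, when the mean TD dynamics are exponentially unstable, the clipping threshold must grow in proportion to the projection radius.

These are statements about classes of problems, and they do not characterize convergence on each instance. The constant $c_0$ is small, and we have not optimized it. We also leave open the on-policy range in which $\beta<1$ and $\eta$ is small, and the behavior for large $R$ when the leftmost eigenvalues of $A$ are purely imaginary.

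\appendix

\section{Stability of the Mean ODE}\label{app:stab}

We show that each of (i)--(iv) makes the origin of \eqref{eq:ode} globally exponentially stable. In each case $A$ is positive stable, so convergence on $B(R)$ then follows from Proposition~\ref{prop:known}(b,c). The letter $K$ denotes constants that may change from line to line.

\subsection{An Integral Criterion}

The following standard observation is in the spirit of \citet{datko}.

\begin{lemma}\label{lem:L2}
Consider an ODE whose vector field is $L$-Lipschitz and vanishes at the origin. If every solution satisfies $\int_0^\infty|z|^2\le K|z(0)|^2$, the origin is globally exponentially stable.
\end{lemma}

\begin{proof}
Since $\frac d{dt}|z|^2\le2L|z|^2$, we have $|z(t)|^2\le(1+2LK)|z(s)|^2$ for $s\le t$. Integrating over $s\in[0,t]$ gives $t|z(t)|^2\le(1+2LK)K|z(0)|^2$. Hence the norm halves within a fixed time, and we iterate.
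\end{proof}

\subsection{Conditions (i) and (ii)}

Assume (i). System \eqref{eq:ode} is a Hurwitz linear system driven by the input $D\Psi(x(t))$. The transfer function from this input to $x$ is $\cG$. Let $g_0=\sup_\omega\|E\cG(\ii\omega)D\|$, and let $\|\cdot\|_T$ be the $L^2[0,T]$ norm. Setting the input to zero after time $T$ does not change $x$ on $[0,T]$. Plancherel's theorem therefore gives
\[
\|Ex\|_T\le K|(x(0),y(0))|+g_0\|\Psi(x)\|_T\le K|(x(0),y(0))|+g_0\|Ex\|_T .
\]
As $g_0<1$, the input has $L^2[0,\infty)$ norm at most $K|(x(0),y(0))|$. The same then holds for $(x,y)$, and Lemma~\ref{lem:L2} applies.

Next, $\|\eta(\ii\omega I+\eta C_\beta)^{-1}\|\le1/(\beta+\lambda_{\min}(C))$. So (ii) implies (i) with $D=I$ and $E=\ell I$.

\subsection{The Contraction Condition and Condition (iii)}

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
In stationarity, $e=\sum_{k\ge0}\pi_k\phi_{-k}$ with $\pi_k=\prod_{j=1}^k\lambda_{1-j}\gamma_{1-j}\rho_{-j}$ \citep[Lemma~2.1]{yu}. For nonnegative functions $f,g$ on $\mathcal S$, the importance ratios give
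\[
\E_\zeta\Big[w\sum_k\pi_kf(S_{-k})g(S_1)\Big]=\sum_{s,s'}\xi_sf(s)P^{(\lambda)}_{ss'}g(s').
\]
Let $\nu_0=\sum_k\pi_k\ge1$, which has finite mean. By Cauchy--Schwarz, $(e^\top a)^2/\nu_0\le\sum_k\pi_k(\phi_{-k}^\top a)^2$. Taking $f=(\phi^\top a)^2$ and $g=1$ gives $\E_\zeta[w\,ee^\top/\nu_0]\preceq\kappa_1C$. Exchanging $f$ and $g$ gives $\E_\zeta[w\nu_0\phi'\phi'^\top]\preceq\kappa_2C$. Now take $\nu=\nu_0\sqrt{\kappa_1/\kappa_2}$.

For constant $\gamma$ and $\lambda$, the matrix $P^{(\lambda)}/\gamma_\lambda$ is a convex combination of powers of $P$. So $\kappa_1=\gamma_\lambda$ and $\kappa_2=\gamma_\lambda/\min_s\xi_s$ are admissible. If $\xi^\top P=\xi^\top$, so is $\kappa_2=\gamma_\lambda$.
\end{proof}

Now assume Condition~\ref{cond:k}. For scalar random variables, put $\langle f,g\rangle=\E_\zeta[w\nu fg]$, with associated seminorm $\|\cdot\|_\nu$. For $a,x\in\R^d$, define
\[
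\X a=e^\top a/\nu,\qquad \Y a=\phi'^\top a,\qquad h(x)=\clip_\tau(e^\top x)/\nu .
\]
Then $\|\X a\|_\nu^2$ and $\|\Y a\|_\nu^2$ are at most $\kappa|a|_C^2$, and $|h(x)|\le|\X x|$ pointwise. Moreover,
\begin{equation}\label{eq:rep}
a^\top(C-A)a'=\langle\X a,\Y a'\rangle,\qquad a^\top\cH(x)=\langle\Y a,h(x)\rangle .
\end{equation}

\begin{lemma}\label{lem:ineq}
Under Condition~\ref{cond:k}, for all $a,x\in\R^d$,
\begin{gather}
a^\top Aa\ge(1-\kappa)|a|_C^2+\tfrac12\|(\Y-\X)a\|_\nu^2,\label{eq:dir}\\
|C^{-1/2}Aa|^2+(1-\kappa^2)|a|_C^2\le2a^\top Aa,\label{eq:coco}\\
|C^{-1/2}\cH(x)|\le\kappa|x|_C.\label{eq:gain}
\end{gather}
In particular, $A$ is positive stable.
\end{lemma}

\begin{proof}
For \eqref{eq:dir}, expand the square and use \eqref{eq:rep}. Applying Cauchy--Schwarz in \eqref{eq:rep} gives \eqref{eq:gain}, and also $|C^{-1/2}(C-A)a|^2\le\kappa^2|a|_C^2$. Expanding the latter gives \eqref{eq:coco}.
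\end{proof}

Assume (iii). By \eqref{eq:gain}, we may take $D=C^{1/2}$ and $E=\kappa C^{1/2}$ in (i). Then
\[
E\cG(\ii\omega)D=\kappa\,\big[\eta C(\ii\omega I+\eta C_\beta)^{-1}\big]\,\big[C^{-1/2}A(\ii\omega I+A)^{-1}C^{1/2}\big].
\]
The first bracket has norm at most $1/(1+\hat\beta)$. For the second, let $r\in\mathbb C^d$ and $a=(\ii\omega I+A)^{-1}C^{1/2}r$. Then $\operatorname{Re}a^*Aa=\operatorname{Re}a^*C^{1/2}r\le|a|_C|r|$. Applying \eqref{eq:coco} to the real and imaginary parts of $a$ gives
\[
|C^{-1/2}Aa|^2\le2|a|_C|r|-(1-\kappa^2)|a|_C^2\le\frac{|r|^2}{1-\kappa^2}.
\]
Hence $\|E\cG(\ii\omega)D\|\le\kappa/\big((1+\hat\beta)\sqrt{1-\kappa^2}\big)<1$, and (i) holds.

\subsection{Condition (iv)}

We prove a slightly stronger statement.

\begin{proposition}\label{prop:popov}
Suppose that Condition~\ref{cond:k} holds, $\hat\beta\ge1$, and
\begin{equation}\label{eq:fine}
(1-\kappa^2)\Big(\hat\beta^2-1+\frac2\eta\Big)>\frac{9(1+\hat\beta)}{\hat\beta(\hat\beta-1/4)^2}.
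\end{equation}
Then the origin of \eqref{eq:ode} is globally exponentially stable.
\end{proposition}

To see that (iv) implies \eqref{eq:fine}, note that the right-hand side is at most $32/\hat\beta^2$. Under (iv), either $\hat\beta^2\ge2$ or $1/\eta>30$. In both cases $\hat\beta^2-1+2/\eta\ge\frac12(\hat\beta^2+1/\eta)$.

\begin{proof}
Divide $C,A,\cH,\beta,y$ and $\langle\cdot,\cdot\rangle$ by $\bar c$, and multiply time by $\bar c$. This preserves \eqref{eq:ode}, \eqref{eq:rep} and the inequalities above. We may thus assume $C\preceq I$ and $\beta=\hat\beta$. In particular, $|a|_C\le|a|$ and $|\cH(x)|\le|x|_C$.

\emph{Step 1: the slope of the clipping.}
Along a solution, write $h=h(x(t))$ and $\cH=\cH(x(t))$. At each sample point, $h$ is absolutely continuous in $t$, with derivative $\dot h=\mathbf 1_{\{|e^\top x|<\tau\}}\X\dot x$ almost everywhere. Put $p=\|\dot h\|_\nu$. Since $h=\X x$ wherever $\dot h\neq0$, Fubini's theorem gives, for almost every $t$,
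\begin{equation}\label{eq:slope}
a^\top\dot\cH=\langle\Y a,\dot h\rangle,\qquad
\langle\X x,\dot h\rangle=\frac12\frac d{dt}\|h\|_\nu^2,\qquad
\langle\X\dot x,\dot h\rangle=p^2,\qquad p\le|\dot x|_C .
\end{equation}

\emph{Step 2: the main storage term.}
Let $v=y-\cH$, so that $\dot y=-Av$, and let $q=\sqrt{v^\top Av}$. Define
\[
W_0=\tfrac12|y|^2-y^\top\cH+\tfrac\beta2\|h\|_\nu^2 .
\]
By \eqref{eq:slope}, $\dot W_0=-q^2-\langle\Y y-\beta\X x,\dot h\rangle$. We have both $y=v+\cH$ and $y=\beta x+Cx+\dot x/\eta$. Therefore
\[
\Y y-\beta\X x=(\Y-\X)v+\big[(\Y-\X)\cH+\X Cx\big]+\X\dot x/\eta .
\]
The first term has norm at most $\sqrt2\,q$, by \eqref{eq:dir}. The bracket has norm at most $2|\cH|_C+|Cx|_C\le3|x|_C$. Thus
\begin{equation}\label{eq:W0}
\dot W_0\le-q^2+\sqrt2\,qp+3|x|_C\,p-p^2/\eta .
\end{equation}

\emph{Step 3: two estimates for the secondary weights.}
Let $s^2=1-\kappa^2$ and $m=\beta-\frac14$, and define
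\[
W_1=(1+\beta)|\dot x|^2/\eta,\qquad W_2=s^2m|x|_C^2/\eta .
\]
Since $\ddot x=\eta(\dot y-C_\beta\dot x)$ and $\beta\ge1$,
\begin{align*}
\dot W_1&=2(1+\beta)\big(\dot x^\top\dot y-\beta|\dot x|^2-|\dot x|_C^2\big)\\
&\le|\dot y|^2-(\beta^2-1)|\dot x|^2-2(1+\beta)|\dot x|_C^2\ \le\ |\dot y|^2-(1+\beta)^2p^2 .
\end{align*}
Next, $\dot x/\eta=v+\cH-Cx-\beta x$, and $(Cx)^\top\cH-|Cx|^2\le|\cH|^2/4\le|x|_C^2/4$. Hence
\[
\dot W_2\le2s^2m\big(|x|_C|v|_C-m|x|_C^2\big)\le s^2|v|_C^2-s^2m^2|x|_C^2 .
\]
By \eqref{eq:coco} and $C\preceq I$, we have $|\dot y|^2+s^2|v|_C^2\le2q^2$. So
\begin{equation}\label{eq:W12}
\dot W_1+\dot W_2\le2q^2-(1+\beta)^2p^2-s^2m^2|x|_C^2 .
\end{equation}

\emph{Step 4: combination.}
Let $\mu=\beta/(2(1+\beta))$ and $W=W_0+\mu(W_1+W_2)$. Then $W$ is a function of $(x,y)$ with $|W|\le K|(x,y)|^2$. By \eqref{eq:W0} and \eqref{eq:W12},
\[
-\dot W\ge\frac{q^2}{1+\beta}-\sqrt2\,qp+\Big(\frac1\eta+\frac{\beta(1+\beta)}2\Big)p^2-3|x|_C\,p+\mu s^2m^2|x|_C^2 .
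\]
After completing the squares in $q$ and $|x|_C$, the remaining coefficient of $p^2$ is
\[
\frac1\eta+\frac{\beta^2-1}2-\frac{9(1+\beta)}{2\beta s^2m^2}.
\]
This is positive by \eqref{eq:fine}, so the quadratic form in $(q,p,|x|_C)$ is positive definite. Since $q^2\ge(1-\kappa)|v|_C^2$ and $y=v+\cH$, we get $\dot W\le-\delta|(x,y)|^2$ for some $\delta>0$.

Solutions are bounded, because $A$ is positive stable and $\cH$ is bounded. So $W$ is bounded along a solution, and $\int_0^\infty|(x,y)|^2<\infty$. Consequently $W\to0$ along a sequence of times tending to infinity. It follows that $\delta\int_0^\infty|(x,y)|^2\le W|_{t=0}\le K|(x(0),y(0))|^2$, and Lemma~\ref{lem:L2} applies.
\end{proof}

\section{Pathwise Analysis of the Iterates}

In this appendix $\alpha_n=1/(n+n_0)$.

\subsection{Averaging over Short Windows}

Given $h\in(0,1)$, divide the time indices into consecutive windows. Each window $I$ is the shortest block with $h_I:=\sum_{i\in I}\alpha_i\ge h$.

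\begin{lemma}\label{lem:window}
There is a constant $K$ such that, for each $h\in(0,1)$, some almost surely finite $N_h$, depending only on $h$ and the data, has the following property. With or without projection, every window $I$ whose first index $n$ satisfies $n+n_0\ge N_h$ obeys
\begin{equation}\label{eq:window}
\sum_{i\in I}\alpha_i|F_i(U_i)|\le Kh(1+|U_n|),\qquad
\Big|\sum_{i\in I}\alpha_iF_i(U_i)-h_I\bar F(U_n)\Big|\le Kh^2(1+|U_n|).
\end{equation}
\end{lemma}

\begin{proof}
The matrix with entries $P^o_{ss'}(\rho(s,s')\gamma(s'))^p$ equals $P\Gamma$ at $p=1$. By continuity, its spectral radius is below one for some $p\in(1,2]$. Products of $k$ consecutive factors $\gamma_j\rho_{j-1}$ then decay geometrically in $L^p$, so $\sup_n\E|e_n|^p<\infty$.

Let $\epsilon_n=R_{n+1}-r(S_n,S_{n+1})$ and $\Lambda_n=K(1+|e_n|)(1+|\epsilon_n|)$. For large $K$, the map $F_n$ is $\Lambda_n$-Lipschitz and $|F_n(0)|\le\Lambda_n$. Once $e_n\rho_n\epsilon_n$ and $\Lambda_n$ are centered given the state sequence, they are martingale differences bounded in $L^p$. Their averages therefore tend to zero almost surely. Together with Proposition~\ref{prop:known}(a), this gives a strong law for $\Lambda_n$, for the coefficients of the affine part of $F_n$, and for the clipped term at each fixed $x$.

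Let $a_i$ be one of these sequences minus its limiting average, and let $s_i=\sum_{j<i}a_j=o(i)$. For $I=\{n,\dots,m-1\}$, summation by parts gives
\[
\sum_{i\in I}\alpha_ia_i=\alpha_ms_m-\alpha_ns_n+\sum_{i\in I}\alpha_i\alpha_{i+1}s_{i+1}.
\]
This tends to zero as $n+n_0\to\infty$, because $\sup_{i\ge n}\alpha_i|s_i|\to0$ and eventually $h_I\le2h$.

In particular, eventually $\sum_I\alpha_i\Lambda_i\le Kh$. Since $|U_{i+1}-U_i|\le\alpha_i|F_i(U_i)|$, Gronwall's inequality gives the first bound. Replacing $U_i$ by $U_n$ in the second bound then costs at most $Kh^2(1+|U_n|)$.

It remains to average $F_i(u)$, uniformly in $u=(x,\theta)$. The affine part eventually has error at most $h^2(1+|u|)$. The clipped term is bounded, so for $|x|>1/h$ its error is at most $Kh\le Kh^2|x|$. For $|x|\le1/h$, apply the strong law on a finite $h$-net. The Lipschitz bound extends it to the whole ball with error $Kh^2$.
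\end{proof}

\subsection{Almost Sure Convergence in Theorem~\ref{thm:main}}\label{app:as}

Let $V(u)=u^\top Qu$, where $M^\top Q+QM=-I$. Without projection, consecutive late window endpoints $u,u'$ satisfy $u'=u+h_IMu+O(h+h^2|u|)$, by \eqref{eq:window}. For a fixed small $h$, this gives $V(u')\le V(u)-h|u|^2/2+Kh$. Hence $\sup_n|U_n|<\infty$ almost surely.

Choose $T$ such that, at all times $t\ge T$, solutions of the mean ODE are within half their initial distance of $u^*$. For any $h$, \eqref{eq:window} shows that late window endpoints follow Euler steps with local error $O(h^2)$. The constant depends on $\sup_n|U_n|$ but not on $h$. By Gronwall's inequality, they track the ODE within $O(h)$ over any run of windows of total length in $[T,T+2h]$. Thus
\[
\limsup_n|U_n-u^*|\le\tfrac12\limsup_n|U_n-u^*|+O(h).
\]
Letting $h\to0$ along a sequence completes the proof of Theorem~\ref{thm:main}.\qed

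\subsection{A Criterion for Failure}

Dots denote derivatives along the unprojected mean ODE.

\begin{lemma}[Trapping region]\label{lem:trap}
Let $f\in C^1(\R^{2d})$ satisfy $f(0)<0$ and $f(u^*)<0$, and let $g$ be a quadratic form. Suppose that $f$ and $g$ are both positive at some point of $B(R)$, and that
\begin{enumerate}[label=\textnormal{(T\arabic*)}]
\item $\dot g>0$ on $\{g=0,\ f\ge0\}$;
\item $\dot f>0$ and $|u|<R$ on $\{f=0,\ g\ge0\}$.
\end{enumerate}
Then the algorithm fails on $B(R)$.
\end{lemma}

\begin{proof}
Let $U_0$ be the given point. The compact set $\Omega=\{f\ge0,g\ge0\}\cap B(R)$ excludes the origin. The function $\hat g=g/|u|^2$ also satisfies (T1), and it is unchanged by $\Pi_{B(R)}$. By compactness, there is $\varepsilon>0$ such that $f(U_0),\hat g(U_0)\ge\varepsilon$ and, on $\Omega$,
\[
\hat g\le2\varepsilon\ \Rightarrow\ \nabla\hat g^\top\bar F\ge\varepsilon,\qquad
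f\le2\varepsilon\ \Rightarrow\ \nabla f^\top\bar F\ge\varepsilon\ \text{ and }\ |u|\le R-\varepsilon .
\]
Consider a window that satisfies \eqref{eq:window} and starts at $u$ with $f(u),\hat g(u)\ge\varepsilon$. For small $h$, both functions vary by less than $\varepsilon/2$ within it. So a function that starts above $2\varepsilon$ ends above $\varepsilon$.

If $f(u)\le2\varepsilon$, no projection occurs, and $f$ changes by $h_I\nabla f^\top\bar F(u)+o(h)>0$. If $\hat g(u)\le2\varepsilon$, we use $\hat g(U_{i+1})=\hat g(U_i+\alpha_iF_i(U_i))$. Summing first-order expansions shows that $\hat g$ changes by $h_I\nabla\hat g^\top\bar F(u)+o(h)>0$. The errors are uniform over $\Omega$, so one small $h$ works for all windows.

By induction, $f(U_n)>0$ for all $n$ on the event $\{N_h\le n_0\}$, whose probability tends to one. Since $f(u^*)<0$, the iterates then avoid a fixed neighborhood of $u^*$.
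\end{proof}

In the two constructions below, the rewards are zero. Then $u^*=0$, and $(x,y)$ are linear coordinates. We use the following cone, in which $z=y-C_\beta x$.

\begin{lemma}\label{lem:cone}
Suppose that $|\dot y|\le\Lambda|y|$ whenever $|z|\le|y|$. If $k\in(0,1]$ and $\eta\lambda_{\min}(C_\beta)k>2\Lambda$, then $g=k^2|y|^2-|z|^2$ satisfies $\dot g>0$ at every nonzero point of $\{g=0\}$.
\end{lemma}

\begin{proof}
We have $\dot z=\dot y-\eta C_\beta z$. On $\{|z|=k|y|\}$, this gives $\dot g/2\ge(\eta\lambda_{\min}(C_\beta)k^2-2k\Lambda)|y|^2$.
\end{proof}

\section{Proofs of the Sharpness Results}\label{app:sharp}

\subsection{Proof of Theorem~\ref{thm:nonsing}}\label{app:nonsing}

(a) Let $\epsilon(t)=\E_\zeta[w|\phi'||e|\mathbf 1_{\{|e|>t\}}]$, which decreases to zero as $t\to\infty$. On $B(R)$, the clipping is inactive unless $|e|>\tau/R$. Hence
\[
|\bar F(u)-G(u-u^*)|\le\epsilon(\tau/R)\,|x| .
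\]
Choose $c_1$ with $4\|P_G\|\epsilon(1/c_1)\le1$, and let $V=(u-u^*)^\top P_G(u-u^*)$. We treat the boundary as in \citet[Appendix~A.3]{jww}. The projection term is $-au$ with $a\ge0$. For $|u|=R>R_0$,
\[
(u-u^*)^\top P_Gu\ge\lambda_{\min}(P_G)R^2-|P_Gu^*|R>0,
\]
so this term does not increase $V$. Thus $\dot V\le-|u-u^*|^2/2$ along the projected ODE, and Proposition~\ref{prop:known}(b) applies.

(b) The matrix $M$ has an eigenvalue with positive real part. Split $u=u_++u_-$ according to the spectral subspaces of $M$ with positive and nonpositive real parts. There are $\mu>0$ and an inner product $(\cdot,\cdot)_*$, making these subspaces orthogonal, such that
\[
(u_+,Mu_+)_*\ge2\mu|u_+|_*^2,\qquad(u_-,Mu_-)_*\le\mu|u_-|_*^2 .
\]
Also, $|\bar F(u)-Mu|_*\le\vartheta:=K(\tau+|u^*|)$, with $K$ independent of $\tau$. Put
\[
r=3\vartheta/\mu+|u^*|_*,\qquad f=|u_+|_*^2-r^2,\qquad g=|u_+|_*^2-|u_-|_*^2 .
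\]
On $\{g=0,f\ge0\}$, we have $\dot g/2\ge\mu|u_+|_*^2-2\vartheta|u_+|_*>0$. On $\{f=0,g\ge0\}$, we have $\dot f/2\ge2\mu r^2-\vartheta r>0$ and $|u|_*\le\sqrt2\,r$. Both functions are positive when $u_-=0$ and $|u_+|_*=2r$. Lemma~\ref{lem:trap} thus applies as soon as $B(R)\supseteq\{|u|_*\le2r\}$.\qed

\subsection{Proof of Theorem~\ref{thm:off}}

Let $O$ be a planar rotation whose angle has cosine $1/\chi_0$, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. Choose $L>1/(1-\varepsilon)$ such that $(1-\varepsilon)(L+1)\le(1-\varepsilon/2)L$, and choose $D>40/\varepsilon$. The matrix $Z=I-2LO^\top$ is a multiple of a rotation, with $1\le\|Z\|\le3L$.

The states are $o$ and $p_j,q_j,p_j',q_j'$ for $j=1,2$. The target chain sends $p_j$ to $p_j'$, $q_j$ to $q_j'$, and every other state to $o$. Let $\gamma=1/2$ and $\lambda=0$, let the rewards be zero, and set
\[
\phi(o)=0,\quad\phi(p_j)=\mathbf e_j,\quad\phi(q_j)=D\mathbf e_j,\quad\phi(p_j')=16LO^\top\mathbf e_j,\quad\phi(q_j')=16DZ\mathbf e_j .
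\]
The behavior chain draws states independently from $\xi$. Here $\xi_{p_j}=1/8$, $\xi_{q_j}=1/(8D^2)$, and $\xi_s=3/(8|\phi(s)|^2)$ for each primed state. The remaining mass is positive and is placed on $o$.

The four pairs of states contribute $\frac18I,\frac18I,\frac38I,\frac38I$ to $C$, so $C=I$. With coordinatewise clipping,
\[
\cH(x)=LO^\top\clip_\tau(x)+Z\clip_{\tau/D}(x),\qquad A=I-(LO^\top+Z)^\top=LO .
\]
Thus $A+A^\top\succ0$. Since $A$ is normal, $\chi(A)=\chi_0$. The scalar function $\clip_\tau-2\clip_{\tau/D}$ has slopes $-1$, $1$ and $0$, which gives $L\le\ell\le L+1$. Hence $(1-\varepsilon)\ell\chi_0>1$, and every $\beta$ in the stated range satisfies $1+\beta\le(1-\varepsilon/2)L\chi_0$.

If $|z|\le|y|$, then $|x|\le2|y|/(1+\beta)$ and $|\dot y|\le L(1+2\ell)|y|$. Let $k=\varepsilon/4$ and $\eta_0=3L(1+2\ell)/k$. Take $g$ from Lemma~\ref{lem:cone}, and let $f=|y|^2-(1+\beta)^2\tau^2/4$. Then (T1) holds.

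On $\{f=0,g\ge0\}$ we have $|x|\le\tau$. There $\cH(x)=LO^\top x+r$ with $|r|\le5L\tau/D$, and $y^\top x\ge(1-k)|y|^2/(1+\beta)$. Therefore
\[
y^\top\dot y\ge L|y|^2\Big(\frac{L(1-k)}{1+\beta}-\frac1{\chi_0}\Big)-L|y||r|
\ge L^2\tau|y|\Big(\frac\varepsilon8-\frac5D\Big)>0 .
\]
This set is bounded, and $f,g>0$ when $z=0$ and $|y|$ is large. So Lemma~\ref{lem:trap} applies for all large $R$.\qed

\subsection{Proof of Theorem~\ref{thm:on}}

We place the features along a closed curve that the chain traverses slowly, so that the TD dynamics are nearly a rotation. Clipping suppresses the contribution of rare, large features. What remains does not commute with $C$, and this turns the rotation into an outward spiral.

\emph{Step 1: the curve.}
Let $\avg$ denote the average over $[0,2\pi]$. For a square-integrable function $\varphi:[0,2\pi]\to\R^2$, define
\[
C=\avg\varphi\varphi^\top,\qquad q(x)=\avg\big[\varphi\clip_1(\varphi^\top x)\big].
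\]
Then $q=\nabla\psi$, where $\psi(x)$ is the average Huber loss of $\varphi^\top x$, and $0\le\psi(x)\le x^\top Cx/2$. The map $q$ is $\|C\|$-Lipschitz. Put
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad T=\frac18\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\delta=10^{-5}.
\]
We claim that some trigonometric polynomial $\varphi$ and some $a>0$ satisfy
\begin{equation}\label{eq:curve}
I\prec C\prec4I,\qquad\tr(JTC)>\tfrac19,\qquad\sup_{|x|\le1}|q(x)-Tx|<\delta,\qquad\avg\varphi'\varphi^\top=-aJ,
\end{equation}
where $\varphi'$ is the derivative of $\varphi$.

Start with a step function that takes the values $(1,1)/\sqrt2$, $D\mathbf e_1$ and $D\mathbf e_2$ on fractions $1/4$, $2/D^2$ and $3/D^2$ of the interval, and is zero elsewhere. For this function, $C=T+\operatorname{diag}(2,3)$ and $\tr(JTC)=1/8$. Also, $|q(x)-Tx|\le4/D$ for $|x|\le1$. So the first three properties hold for large $D$. They are open conditions in $L^2$, and hence hold for a nearby trigonometric polynomial.

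Integration by parts shows that $\avg\varphi'\varphi^\top$ is skew-symmetric, so it equals $-aJ$ with $a=\avg\varphi_1'\varphi_2$. A small change of the coefficients makes $a\ne0$. Replacing $\varphi(t)$ by $\varphi(-t)$ changes the sign of $a$ and preserves $C$ and $q$. This proves the claim. We fix $\varphi$. All constants below depend only on $\varphi$, and are therefore absolute.

\emph{Step 2: the problem.}
Dividing the features by $m=\max|\varphi|\ge1$ has the same effect on \eqref{eq:ode} as replacing $(\beta,\tau)$ by $(m^2\beta,m\tau)$, up to rescaling $y$ and time. Such rescalings preserve the hypotheses of Lemma~\ref{lem:trap} for large $R$. Since $1+m^2\beta\le m^2(1+\beta)$, we may ignore the normalization, at the cost of a smaller $c_0$. With zero rewards, \eqref{eq:ode} is also homogeneous in $(x,y,\tau)$. So we may assume $\tau(1-\gamma\lambda)=1$.

Write $\varepsilon=1-\gamma_\lambda$ and $B=1+\beta$. Let $\omega_0=K_1\varepsilon B^2$, where $K_1\ge1$ is chosen in Step~4. By hypothesis,
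\begin{equation}\label{eq:small}
\omega_0(B^2+1/\eta)\le K_1c_0 .
\end{equation}
We choose $c_0$ after $K_1$, so the right-hand side can be made as small as needed. Let $P=P^o$ be the deterministic cycle $s\mapsto s+1$ on
\[
|\mathcal S|=\Big\lfloor\frac{2\pi}{(1-\gamma\lambda)\omega_0}\Big\rfloor
\]
states, with zero rewards. Put $\Delta=2\pi/|\mathcal S|$, $\phi(s)=\varphi(s\Delta)$ and $\omega=\Delta/(1-\gamma\lambda)$. For small $c_0$, we have $\omega\in[\omega_0,2\omega_0]$, and $|\mathcal S|$ exceeds twice the degree of $\varphi$. The second-moment matrix of the features is then exactly $C$.

When the successor state has angle $t$, the stationary trace satisfies
\[
(1-\gamma\lambda)e=\sum_{j\ge0}(1-\gamma\lambda)(\gamma\lambda)^j\varphi\big(t-(j+1)\Delta\big)=\varphi(t)-\omega\varphi'(t)+O(\omega^2).
\]
Indeed, under these geometric weights, $(j+1)\Delta$ has mean $\omega$ and second moment at most $2\omega^2$. Since $w=\gamma_\lambda(1-\gamma\lambda)$ and $\varepsilon\le\omega$, we obtain
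\[
A=-a\omega J+O(\varepsilon+\omega^2),\qquad\cH(x)=q(x)+O(\omega|x|).
\]
For the second estimate, note that $t\mapsto\varphi(t)\clip_1(\varphi(t)^\top x)$ is $O(|x|)$-Lipschitz. Its Riemann sum therefore has error $O(\Delta|x|)$, and $\Delta\le\omega$.

Let $N=C_\beta^{-1}$, so that $\|N\|\le1/B$ and $x=N(y-z)$. The estimates above give $|\dot y|\le K_2\omega|y|$ when $|z|\le|y|$. Take $g$ from Lemma~\ref{lem:cone}, with $k=3K_2\omega/(\eta B)$. By \eqref{eq:small}, $k\le1$ for small $c_0$. On $\{g\ge0\}$, we have $|q(x)-q(Ny)|\le4k|y|/B$, and hence
\begin{equation}\label{eq:reduced}
\dot y=a\omega J\big(y-q(Ny)\big)+O\Big(\varepsilon+\omega^2+\frac{\omega^2}{\eta B^2}\Big)|y| .
\end{equation}
Neither $K_2$ nor the implied constant depends on $K_1$.

\emph{Step 3: an increasing function for the leading term.}
Write $TN=\Sigma+\sigma J$ with $\Sigma$ symmetric. Then $\|\Sigma\|\le\|TN\|\le1/4$. In dimension two, $N=((\tr C+\beta)I-C)/\det C_\beta$. Since $\tr(JT)=0$, \eqref{eq:curve} gives
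\[
\sigma=-\tfrac12\tr(JTN)=\frac{\tr(JTC)}{2\det C_\beta}\ge\frac1{288B^2}.
\]
Let $\psi_1(x)=\psi(x)-x^\top Tx/2$, and define
\[
V(y)=\tfrac12y^\top(I-\Sigma)y-\beta\psi_1(Ny).
\]
We have $|\psi_1(x)|\le x^\top Cx/2$ and $\beta NCN\preceq I/4$. It follows that $|y|^2/4\le V(y)\le3|y|^2/4$. Put $r=q(Ny)-TNy$. Using $\beta N=I-CN$, we find
\[
\nabla V=(I-\Sigma)y-\beta Nr,\qquad J\big(y-q(Ny)\big)=J\nabla V+\sigma y-JCNr .
\]

On the level set $\{V=B^2/4\}$, we have $B/2\le|y|\le B$. So $|Ny|\le1$, and $|r|\le\delta\le2\delta|y|/B$. Since $\|\beta N\|\le1$, this gives $y^\top\nabla V\ge|y|^2/2$ and $|\nabla V|\le2|y|$. Also, $\|CN\|\le4/B$ and $\nabla V^\top J\nabla V=0$. Thus, on this level set,
\begin{equation}\label{eq:outward}
\nabla V^\top J\big(y-q(Ny)\big)\ge\Big(\frac1{576}-16\delta\Big)\frac{|y|^2}{B^2}\ge10^{-3}\frac{|y|^2}{B^2}.
\end{equation}

\emph{Step 4: the trapping region.}
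Let $f=V(y)-B^2/4$. Then $f(0)<0$, and (T1) holds by Lemma~\ref{lem:cone}. On the bounded set $\{f=0,g\ge0\}$, \eqref{eq:reduced} and \eqref{eq:outward} give
\[
\dot f\ge\frac{\omega|y|^2}{B^2}\Big[10^{-3}a-K_3\Big(\frac{\varepsilon B^2}\omega+\omega B^2+\frac\omega\eta\Big)\Big]
\ge\frac{\omega|y|^2}{B^2}\Big[10^{-3}a-K_3\Big(\frac1{K_1}+2K_1c_0\Big)\Big],
\]
where $K_3$ is absolute. The bracket is positive if we first choose $K_1$ large and then $c_0$ small. Finally, $f,g>0$ when $z=0$ and $|y|>B$. So Lemma~\ref{lem:trap} applies for all large $R$.\qed

\end{document}
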